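# Least Optimal Branches for Temporal Logic: Corrected Policies and a Short Optimality Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** So, Sharpless, Herbert and Fan assemble policies for a fragment of temporal logic (TL) from the value functions of subformulas. Their main theorem states that, for deterministic dynamics and finite-valued predicates, these policies maximize robustness after every history. As printed, the statement is false, because three tests in the construction ignore part of the history. We correct these tests and give a short proof for the whole fragment, covering both Until policies and all ties between actions. The proof unfolds every formula into conjunctions with propositions, single time steps and countable disjunctions. It then uses one fact: the first optimal branch of a disjunction remains first for as long as its value is preserved. We also show that the uncorrected policies are optimal from every single initial state.

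## I. Introduction and Related Work

A value function records the best score that can still be achieved. Without discounting, preserving this number is not enough to achieve it, since a controller can keep a goal reachable forever and never reach it. A policy for a TL task must therefore also decide when each part of the task is to be completed.

Recent work decomposes the values of composite tasks into simpler values, first for two objectives [1] and then for larger TL fragments [2]. In [3], these values are turned into a compositional policy for a fragment $\mathcal S$. The main result, [3, Thm. 8], asserts that this policy is optimal after every history, including histories that it would not have produced. The argument takes the operators one at a time. For Until it passes through a timer-augmented system, an auxiliary formula, a dynamic programming identity on histories, and a proof that the witness time tracks the timer.

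However, the construction fails on some histories (Counterexamples 1 and 2). Also, its Globally-Until policy is defined in terms of itself, so optimality does not follow by induction from the Until case. We resolve both points by treating Until as a disjunction over its completion time. A single induction shows that all the policies preserve value, without assuming that any subpolicy is optimal. The score is then read off the trajectory.

The policies and witness times are due to [3]. Our Lemma 1 generalizes the persistence idea of [3, Lem. 7], and the finite-range argument for the second Until policy is adapted from that paper. The Globally-Until identity is from [2] and is reproved here. Separating preservation of value from its attainment is the "thrifty and equalizing" method of Dubins and Savage [4], [5]. Keeping the first hypothesis not yet refuted is familiar from [6], [7], and least approximants are used to force eventualities in [8]. The mere existence of a history-optimal policy is folklore: follow an optimal infinite plan and replan after any deviation (compare [9]). The theorem considered here concerns the particular policies built from subformula values.

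**This paper makes the following contributions**, all for deterministic dynamics and finite-valued predicates:

1. We give a self-contained proof of optimality over all histories for all of $\mathcal S$, from three short lemmas (Thm. 1).
2. We show that the policies covered are exactly those of [3] after three corrections (Prop. 1), each of which repairs an explicit failure.
3. We show that the uncorrected policies are optimal from single initial states (Cor. 1).

## II. Preliminaries

### A. System and Notation

Let $x_{t+1}=f(x_t,a_t)$, where the state set $\mathcal X$ and action set $\mathcal A$ are arbitrary nonempty sets. A *history* is any finite sequence of states $h=x_{0:k}$ with $k\ge0$. It need not obey the dynamics. We write $ha$ for $h$ followed by $f(x_k,a)$. A *continuation* of $h$ extends it by an infinite sequence of actions, and a *policy* maps histories to actions.

We identify a formula with its robustness score [10], and use $\wedge,\vee$ for $\min,\max$. Propositional formulas $p,q,r$ are functions of the first state. Negation changes the sign, and $\top$ and the empty minimum equal $+\infty$. For $x=x_{0:\infty}$,

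$$
\mathsf X\eta(x)=\eta(x_{1:\infty}),\qquad 
\mathsf G\eta(x)=\min_{t\ge0}\eta(x_{t:\infty}),\qquad
(q\,\mathsf U\,\eta)(x)=\max_{n\ge0}\Big(\eta(x_{n:\infty})\wedge\min_{t<n}q(x_t)\Big).
$$

The symbol $\equiv$ denotes equality of scores. We make the same assumption as [3] throughout.

**Assumption 1.** Each atomic proposition takes finitely many values.

All scores built from the atoms of a given formula then lie in one finite set. Hence every maximum and minimum of scores below is attained.

### B. Values and Optimality

**Definition 1.** The *value* $V_\theta(h)$ is the largest score of $\theta$ over the continuations of $h$.

Splitting the continuations by their first action gives

$$V_\theta(h)=\max_a V_\theta(ha).\tag{1}$$

Here $V_\theta(ha)$ is the Q function. In particular, no action increases the value of a history.

**Definition 2.** A policy is *optimal* for $\theta$ if, from every history $h$, it generates a continuation with score $V_\theta(h)$.

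**Definition 3** ([3, Def. 3]). With $p,q,q_i,r_i$ propositional and $N\ge1$, the fragment $\mathcal S$ is generated by

$$
\varphi::=p\ \mid\ p\wedge\varphi\ \mid\ \mathsf X\varphi\ \mid\ \varphi\vee\varphi\ \mid\ q\,\mathsf U\,\varphi\ \mid\ \mathsf Gq\ \mid\ \mathsf G\Big(\bigwedge_{i=1}^N q_i\,\mathsf U\,r_i\Big).
$$

## III. Policies for Next, Disjunction and Conjunction

The disjunction policy of [3, Def. 11] commits to a branch of largest value at $x_0$. This already contradicts [3, Thm. 8], however ties are broken.

**Counterexample 1.** Let $\mathcal X=\mathcal A=\{0,1\}$, $f(x,a)=a$, $p(x)=2x$ and $r(x)=1-x$. Consider

$$\mathsf X(p\wedge\mathsf Xp)\ \vee\ \mathsf X\mathsf Xr.$$

At any single state the branches have values $2$ and $1$, so the first is selected. After the history $(0,0)$, its policy maximizes $p(x_2)$ by playing $1$, and the formula scores $0$. Playing $0$ would score $1$.

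We therefore select the branch using the whole history. We work with three forms of formula:

- a *guard* $p\wedge\eta$;
- a *step* $q\triangleright\eta$, whose score is that of $q\wedge\mathsf X\eta$;
- a *choice* $\bigvee_n\eta_n$, with finitely or countably many branches $\eta_0,\eta_1,\dots$.

We read $\mathsf X\eta$ as the step $\top\triangleright\eta$, and a disjunction as a choice. For $h=x_{0:k}$, Def. 1 gives

$$
\begin{aligned}
V_{p\wedge\eta}(h)&=p(x_0)\wedge V_\eta(h),\\
V_{q\triangleright\eta}(h)&=q(x_0)\wedge V_\eta(x_{1:k})\qquad(k\ge1),\\
V_{\bigvee_n\eta_n}(h)&=\max_nV_{\eta_n}(h).
\end{aligned}\tag{2}
$$

The *index* $\iota_\theta(h)$ of a choice $\theta=\bigvee_n\eta_n$ is the least $n$ with $V_{\eta_n}(h)=V_\theta(h)$.

**Definition 4.** The set $A_\theta(h)$ of *admissible actions* at $h=x_{0:k}$ is defined recursively:

| Form of $\theta$ | $A_\theta(h)$ |
|---|---|
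| proposition $p$ | $\mathcal A$ |
| guard $p\wedge\eta$ | $A_\eta(h)$ |
| step $q\triangleright\eta$, $k=0$ | $\arg\max_a\ q(x_0)\wedge V_\eta(f(x_0,a))$ |
| step $q\triangleright\eta$, $k\ge1$ | $A_\eta(x_{1:k})$ |
| choice $\bigvee_n\eta_n$ | $A_{\eta_n}(h)$ for $n=\iota_\theta(h)$ |

The next lemma is what prevents endless postponement.

**Lemma 1** (The first optimal branch persists). *Let $\theta=\bigvee_j\eta_j$ and $n=\iota_\theta(h)$. If $V_{\eta_n}(ha)=V_{\eta_n}(h)$, then $V_\theta(ha)=V_\theta(h)$ and $\iota_\theta(ha)=n$.*

*Proof.* By (1), no branch gains value. So at $ha$ all branches have value at most $V_\theta(h)$, and those before $n$ have strictly less. Branch $n$ still has value $V_\theta(h)$. ∎

## IV. Policies for Until and Globally

We now write each remaining operator as a step or a choice, so that Def. 4 applies to it. Formulas that are written differently are kept distinct, even if their scores agree.

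### A. Until

Let $\psi=q\,\mathsf U\,\eta$. There are two Until policies in [3], and we give one reading of $\psi$ for each. The first is a choice of completion time:

$$
\psi=\bigvee_{n\ge0}\psi^{(n)},\qquad\psi^{(0)}=\eta,\qquad\psi^{(n+1)}=q\triangleright\psi^{(n)}.
$$

The second, $\hat\psi\equiv\psi$, is a choice between finishing (branch $0$) and waiting (branch $1$):

$$\hat\psi=\eta\vee(q\triangleright\hat\psi).$$

For this reading we restrict the waiting step. At a single state $x$ with $n=\iota_\psi(x)\ge1$, we set

$$A_{q\triangleright\hat\psi}(x):=A_{\psi^{(n)}}(x).\tag{3}$$

For an action $a$ in this set and $y=f(x,a)$, equations (1) and (2) give

$$V_\psi(x)=q(x)\wedge V_{\psi^{(n-1)}}(y)\le q(x)\wedge V_\psi(y).\tag{4}$$

The last expression is at most $V_\psi(x)$ for every action, so $a$ maximizes it. Thus (3) only shrinks the set given by Def. 4.

### B. Globally

We read $\mathsf Gq$ as the step $q\triangleright\mathsf Gq$. For $\gamma=\mathsf G(\bigwedge_{i=1}^Nq_i\,\mathsf U\,r_i)$, put $w=\bigwedge_{i=1}^N(q_i\vee r_i)$.

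**Lemma 2.** *For any $v$, we have $\gamma(x)\ge v$ if and only if $w(x_t)\ge v$ for all $t$ and, for each $i$, $r_i(x_t)\ge v$ for infinitely many $t$. Consequently, for each $i$,*

$$\gamma\equiv(q_i\wedge w)\ \mathsf U\ \big((r_i\wedge w)\wedge\mathsf X\gamma\big).\tag{5}$$

*Proof.* Say that a formula *holds* if its score is at least $v$. If $q_i\,\mathsf U\,r_i$ holds at time $t$, then $q_i\vee r_i$ holds at $t$, and $r_i$ holds at $t$ or later. Conversely, if $w$ always holds and $r_i$ holds infinitely often, then from any time $q_i$ holds until $r_i$ next does. This proves the criterion.

If $\gamma$ holds, the first time that $r_i$ holds witnesses the right side of (5). If the right side holds, then $w$ holds up to and including the witness time and $\gamma$ holds immediately afterwards. So $\gamma$ holds at time $0$ by the criterion. As $v$ is arbitrary, (5) follows. ∎

Take $N$ copies $\gamma_1,\dots,\gamma_N$ of $\gamma$, and let $\gamma_{N+1}=\gamma_1$. We read $\gamma$ as $\gamma_1$, and read

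$$\gamma_i=(q_i\wedge w)\ \mathsf U\ \big((r_i\wedge w)\wedge\mathsf X\gamma_{i+1}\big),\tag{6}$$

using either reading of Until.

Although some readings refer to themselves, the recursion of Def. 4 terminates. A step either ends it or shortens the history. From $\gamma_i$, at most two moves reach a step, and every other move leads to a step or a proper subformula. Hence each $A_\theta(h)$ is well defined and nonempty.

## V. Optimal Policies for Compositions

We first show that admissible actions preserve value, and then that the preserved value is attained.

**Lemma 3.** *If $a\in A_\theta(h)$, then $V_\theta(ha)=V_\theta(h)$. If $\theta$ is a choice, then also $\iota_\theta(ha)=\iota_\theta(h)$.*

*Proof.* Induct on the recursion defining $A_\theta(h)$. The value of a proposition depends only on $x_0$. For a step at a single state, $a$ maximizes $V_\theta(ha)$, so (1) applies. For a guard, or a step at a longer history, use the induction hypothesis and (2). For a choice, use the induction hypothesis and Lemma 1. ∎

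**Theorem 1** (Corrected form of [3, Thm. 8]). *Under Asm. 1, let $\varphi\in\mathcal S$, with either reading for each Until. Every policy $\pi$ with $\pi(h)\in A_\varphi(h)$ for all $h$ is optimal for $\varphi$ over all histories.*

*Proof.* Let $\pi$ generate $x_{0:\infty}$ from $x_{0:s}$ with actions $a_s,a_{s+1},\dots$, and put $v=V_\varphi(x_{0:s})$. Call $\theta$ *active at $m$* if

$$a_t\in A_\theta(x_{m:t})\quad\text{and}\quad V_\theta(x_{m:t})\ge v\qquad\text{for all }t\ge\max(m,s).$$

By Lemma 3, $\varphi$ is active at $0$. Def. 4 and (2) give three rules, the last of which also uses Lemma 3.

**(a)** If $p\wedge\eta$ is active at $m$, then $p(x_m)\ge v$ and $\eta$ is active at $m$.

**(b)** If $q\triangleright\eta$ is active at $m$, then $q(x_m)\ge v$ and $\eta$ is active at $m+1$.

**(c)** If a choice is active at $m$, then its index at $x_{m:t}$ is the same for all $t\ge\max(m,s)$, and that branch is active at $m$.

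These imply that every active Until is completed.

**(d)** If either reading of $\psi=q\,\mathsf U\,\eta$ is active at $m$, then $\eta$ is active at some $m'\ge m$, and $q(x_t)\ge v$ for $m\le t<m'$.

For the first reading, (c) makes some $\psi^{(n)}$ active, and we apply (b) $n$ times. For the second, apply (c) and (b) alternately. This yields $m'$ unless the waiting branch is selected at every $j\ge m$. In that case, for each $j\ge\max(m,s)$, taking $t=j$ shows that $n_j:=\iota_\psi(x_j)\ge1$ and that $a_j$ lies in the set (3). By (4),

$$V_\psi(x_j)\le V_{\psi^{(n_j-1)}}(x_{j+1})\le V_\psi(x_{j+1}).$$

By Asm. 1, $V_\psi(x_j)$ is eventually constant. From then on both inequalities are equalities, so $n_{j+1}\le n_j-1$ forever. This is impossible, which proves (d).

We now show by induction on $\theta\in\mathcal S$ that if $\theta$ is active at $m$, then $\theta(x_{m:\infty})\ge v$.

- For a proposition, $V_p(x_{m:t})=p(x_m)$.
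- Conjunction, Next, disjunction and Until follow from the induction hypothesis and (a), (b), (c) and (d), respectively.
- For $\mathsf Gq$, repeating (b) gives $q(x_t)\ge v$ for all $t\ge m$.
- Suppose $\gamma_i$ is active at $m$. Applying (d), (a) and (b) to (6) gives $m'\ge m$ such that $w(x_t)\ge v$ for $m\le t\le m'$, $r_i(x_{m'})\ge v$, and $\gamma_{i+1}$ is active at $m'+1$. Repeating this covers all times from $m$ onward and visits each $i$ infinitely often. Lemma 2 gives $\gamma(x_{m:\infty})\ge v$.

Thus $\varphi(x_{0:\infty})\ge v$. The reverse inequality holds by Def. 1. ∎

## VI. Comparison with the Original Policies

The optimality proof is complete. This section translates Def. 4 into the notation of [3].

### A. The Three Corrections

Let $\psi=q\,\mathsf U\,\eta$. The optimal witness time of [3, Def. 5] is the least $n$ for which some continuation of $h$ has $\psi^{(n)}(x)=V_\psi(h)$. It therefore equals $\iota_\psi(h)$.

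The construction in [3] also uses $\xi=q\,\mathsf U\,V_\eta$, where $V_\eta$ on single states is treated as a proposition. We have

$$V_{\xi^{(j)}}(x_{0:k})=V_{\psi^{(j)}}(x_{0:k})\qquad(j\ge k),\tag{7}$$

by (2) when $j=k$, and then by (1) when $j>k$. In particular, $\iota_\xi=\iota_\psi$ on single states. The greedy actions for a timer $d$ [3, Def. 6] are

$$T_d(x)=\arg\max_a\ \max_{0\le j\le d}V_{\xi^{(j)}}(xa),$$

with $T_d(x)=\mathcal A$ if $d<0$. At $h=x_{0:k}$, the two Until policies [3, Defs. 8 and 9] act as follows.

- The first follows the policy for $\eta$ on $x_{n:k}$ if $n=\iota_\psi(h)\le k$. Otherwise it plays in $T_d(x_k)$ with $d=\iota_\xi(h)-k$.
- The second follows the policy for $\eta$ on $x_{m:k}$, for the least $m\le k$ with $\iota_\xi(x_m)=0$. If there is no such $m$, it plays in $T_d(x_k)$ with $d=\iota_\xi(x_k)$.

**Counterexample 2.** In the system of Counterexample 1, take $\psi=\top\,\mathsf U\,\mathsf Gp$. Each history $x_{0:k}=(1,0,\dots,0)$ with $k\ge1$ has value $2$. It has $\iota_\psi=k+1$ but $\iota_\xi=0$, contrary to [3, Lem. 5]. The first policy has a negative timer and permits every action. The second has committed to $\mathsf Gp$, for which both actions tie at state $0$. Both may stay at $0$ forever and score $0$.

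We make one correction for each failure.

| | Test | In [3] | Corrected |
|---|---|---|---|
| (C1) | disjunction branch | a maximizer of $V_{\eta_i}(x_0)$ | the first maximizer of $V_{\eta_i}(x_{0:k})$ |
| (C2) | first Until, timer | $\iota_\xi(x_{0:k})-k$ | $\iota_\psi(x_{0:k})-k$ |
| (C3) | second Until, switch | $\iota_\xi(x_m)=0$ | $\iota_\psi(x_{m:k})=0$ |

**Proposition 1.** *Under Asm. 1 and with (C1)–(C3), the actions permitted by the construction of [3] for $\varphi\in\mathcal S$ at $h$ are exactly $A_\varphi(h)$.*

*Proof.* The rules for Next, corrected disjunction, conjunction and $\mathsf Gq$ [3, Defs. 10–13] are instances of Def. 4. The Globally-Until rule [3, Cor. 1 and Def. 14] is the nesting (6). It omits the conjunct $q_i\vee r_i$ from $w$ at stage $i$, which changes neither $q_i\wedge w$ nor $r_i\wedge w$.

For the first Until policy, let $h=x_{0:k}$ and $n=\iota_\psi(h)$. If $n\le k$, then $A_\psi(h)=A_\eta(x_{n:k})$, as required. Otherwise $A_\psi(h)=A_{\psi^{(d)}}(x_k)$ with $d=n-k\ge1$. By (2),

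$$V_{\psi^{(k+j)}}(h)=V_{\psi^{(j)}}(x_k)\wedge\min_{t<k}q(x_t),$$

so minimality of $n$ gives $V_{\psi^{(j)}}(x_k)<V_{\psi^{(d)}}(x_k)$ for $j<d$. By (1) and (7), only the term $j=d$ can attain the overall maximum defining $T_d(x_k)$. That term is $V_{\psi^{(d)}}(x_ka)$, so $T_d(x_k)=A_{\psi^{(d)}}(x_k)$.

For $\hat\psi$, Def. 4 drops initial states until $\iota_\psi(x_{m:k})=0$ and then returns $A_\eta(x_{m:k})$. If this never happens, it returns the set (3) at $x_k$. That set is $T_{\iota_\xi(x_k)}(x_k)$, by the previous paragraph applied to a single state. ∎

### B. Single Initial States

**Corollary 1.** *Under Asm. 1, let $\varphi\in\mathcal S$, and fix the maximizer in each disjunction as a function of the first state. Then the uncorrected policies of [3] attain $V_\varphi(x_0)$ from every single state $x_0$.*

*Proof.* Our arguments compare the indices of a disjunction only at histories with the same first state. Its branch order may therefore depend on that state, and we put the fixed maximizer first.

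Let an uncorrected policy generate $x_{0:\infty}$ from $x_0$, and suppose inductively that $a_t\in A_\varphi(x_{0:t})$ for $t<k$. Every pair $(\theta,x_{m:k})$ met in evaluating $A_\varphi(x_{0:k})$ then has $a_t\in A_\theta(x_{m:t})$ for $m\le t<k$. Indeed, this property passes through guards and steps by Def. 4, and through choices by Lemma 3. So each choice met has the same value and index at all $x_{m:t}$ with $m\le t\le k$. Hence (C1) and (C3) change no decision.

For (C2), suppose $n=\iota_\psi(x_{m:k})>k-m$. By (7), $\iota_\xi(x_m)=n$ and $V_{\xi^{(n)}}(x_{m:t})$ is constant for $m\le t\le k$. Lemma 1 gives $\iota_\xi(x_{m:k})=n$, so the timers agree.

By Prop. 1, $a_k\in A_\varphi(x_{0:k})$. Thus all actions along the trajectory are admissible, and the proof of Thm. 1 applies with $s=0$. ∎

## VII. Conclusion

For deterministic systems with finite-valued predicates, the compositional policies of [3] are optimal after every history once three tests are corrected. The proof rests on the fact that values of histories cannot rise. An earlier branch therefore cannot overtake a branch whose value is being preserved, and when the branches are completion times, this rules out indefinite deferral.
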